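\documentclass[11pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{bm}
\usepackage{amsthm}
\usepackage{hyperref}

\title{Inequalities in the Extended (max,+)-Algebra and Comparison of Cycle Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\maketitle

\begin{abstract}
We ask which inequalities hold, for matrices of every order, in the
(max,+)-algebra extended with ordinary matrix addition. Entrywise
inequalities between finite expressions all follow from the laws of
semirings and of rational scaling, and one exchange law. Adding unit laws
gives a complete system for the transfer matrices of batches of customers
in acyclic fork-join networks. An inequality between the Lyapunov exponents
of two expressions holds for all finitely valued i.i.d.\ tuples of real
matrices if and only if it holds entrywise, and so it can be decided. For
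constant matrices, comparison of cycle times takes polynomial time when the
left side contains no $\oplus$, but is undecidable when it contains one,
even with a single matrix variable. Entrywise inequalities in the service
time and support matrices of a network are also undecidable once the Kleene
star is admitted.
\\

\textit{Key-Words:} (max,+)-algebra, Hadamard product, acyclic fork-join
networks, cycle time, Lyapunov exponent, completeness, undecidability
\end{abstract}

\section{Introduction}

We study the algebra of matrices with the $(\max,+)$ operations $\oplus$,
$\otimes$ and the ordinary addition $+$. Krivulin \cite{Kri} proved several
inequalities in this algebra, among them the subadditivity
$A\otimes B\leq A+B$ of matrices that describe acyclic fork-join networks,
and used them to bound cycle times. Our question is how far this method
reaches. Is there a list of laws from which every such inequality follows,
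and can an algorithm tell whether a proposed inequality between cycle times
is true for matrices of all orders?

For entrywise inequalities between finite expressions, we give complete
lists of laws, both for arbitrary matrices (Theorem~\ref{T-GEN}) and for the
transfer matrices of batches of customers (Theorem~\ref{T-NET}). We then
show that comparing Lyapunov exponents over all finitely valued i.i.d.\
tuples of real matrices is the same as comparing entries
(Theorem~\ref{T-LYA}). Constant matrices turn out to be harder. If the left
side has no $\oplus$, five standard properties of the cycle time prove every
true inequality, and there is a polynomial test (Theorem~\ref{T-MON}). With
one $\oplus$ on the left and any number on the right, neither an algorithm
nor an effective complete calculus exists (Theorem~\ref{T-UND}). The same
construction applies to entrywise inequalities with the Kleene star, and to
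Perron roots of sums of products of Hadamard powers of a nonnegative matrix.

Some of our tools are known. Testing an inequality on the graph of its left
side goes back to Chandra and Merlin \cite{CM}. Containment of conjunctive
queries over the tropical semiring was shown to be decidable in \cite{KRS},
and was characterized by means of Farkas' lemma in
\cite[Proposition~6]{CRZ}. Our test (\ref{I-TEST}) is of that kind, and we
claim no novelty for it. Scalar $(\max,+)$ identities are treated by
convexity in \cite{AEI}. Gischer \cite{Gis} proved the exchange law complete
for series-parallel labelled posets, and the law is central to concurrent
Kleene algebra \cite{HMSW}. Lemma~\ref{L-GIS} is his result, and
Lemmas~\ref{L-CUT} and \ref{L-FOLD} adapt that type of argument to weighted
graphs.

Since $+$ is the Hadamard product of the $(\max,+)$-algebra, our cycle time
inequalities are analogues of the bound $\rho(A\circ B)\leq\rho(AB)$
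conjectured by Zhan. That bound was proved and extended in
\cite{Aud,HZ,Hua}, and related results in max algebra appear in \cite{Pep}.
These works establish particular families of inequalities, whereas we
consider the whole class. The undecidability theorems in \cite{Kro,DGM}
concern all products of given numerical matrices. Here the expressions are
given and the matrix is arbitrary. If entries are restricted to $0$ and
$-\infty$, entrywise comparison is decidable even with transitive closure
\cite{BP}.

\section{Motivating Example and the Extended Algebra}\label{S-MOD}

All matrices are square, with entries in $\mathbb{R}\cup\{\varepsilon\}$,
where $\varepsilon=-\infty$. We put
$$
(X\oplus Y)_{uv}=\max(X_{uv},Y_{uv}),
\qquad
(X\otimes Y)_{uv}=\max_{x}(X_{ux}+Y_{xv}).
$$
Powers refer to $\otimes$, and $\|X\|$ is the largest entry of $X$. The
symbols $+$ and $\sum$ denote ordinary addition, which is performed last. For
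a rational $q>0$, the matrix $qX$ is the ordinary multiple of $X$. A maximum
over the empty set is $\varepsilon$.

The following laws hold for all matrices.
\begin{itemize}
\item[(L1)] The operations $\oplus,\otimes,+$ are associative, $\oplus$ and
$+$ are commutative, $\oplus$ is idempotent, and both $\otimes$ and $+$
distribute over $\oplus$.
\item[(L2)] $1X=X$, $q(q'X)=(qq')X$, $(q+q')X=qX+q'X$, and
$q(X\diamond Y)=qX\diamond qY$ for $\diamond\in\{\oplus,\otimes,+\}$.
\item[(L3)] $(X+Y)\otimes(Z+W)\leq X\otimes Z+Y\otimes W$.
\end{itemize}
The exchange law (L3) says that the maximum of a sum is at most the sum of
the maxima.

Consider now a fork-join network on an acyclic graph. Its support matrix $G$
has entry $0$ for each arc and $\varepsilon$ elsewhere. Write $u\preceq v$ if
there is a path, possibly of length zero, from $u$ to $v$, and $u\prec v$ if
also $u\neq v$. With $p$ the greatest length of a path, put
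$Y^{*}=\bigoplus_{j=0}^{p}Y^{j}$.

A customer is described by a matrix $\mathcal{T}$ with nonnegative service
times on the diagonal and $\varepsilon$ off it. The transpose of the state
transition matrix used in \cite{Kri} is
\begin{equation}\label{E-ONE}
A=\mathcal{T}\otimes(G\otimes\mathcal{T})^{*}.
\end{equation}
Its entry $A_{uv}$ is the largest total service time on a path from $u$ to
$v$. By a \emph{transfer matrix} we mean a product of such matrices, one for
each customer of a finite batch. Zero service times give $J=G^{*}$.

Call $Y$ \emph{isotone} if $Y_{uv}$ is finite exactly when $u\preceq v$, and
$0\leq Y_{uv}\leq Y_{u'v'}$ whenever $u'\preceq u\preceq v\preceq v'$. The
matrix (\ref{E-ONE}) is isotone, and $\oplus$, $\otimes$, $+$ and scaling
preserve this property. Isotone matrices satisfy the unit laws
\begin{itemize}
\item[(N)] $J\otimes X=X\otimes J=J+X=X$, \quad $J\leq X$, \quad $qJ=J$.
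\end{itemize}
The subadditivity property \cite[Lemma~4]{Kri} now follows by a calculation
familiar from \cite{Gis,HMSW}:
$$
A\otimes B=(A+J)\otimes(J+B)\leq A\otimes J+J\otimes B=A+B.
$$

To ask whether all inequalities arise in this way, we need some terms. An
\emph{expression} is a formula built from variables $X_{1},\ldots,X_{r}$ by
$\oplus$, $\otimes$, $+$ and positive rational factors. The factors are only
a convenience, since one can move them to the variables, clear denominators,
and write $mX=X+\cdots+X$. The star is not allowed in expressions until
Section~\ref{S-UND}.

An inequality $F\leq H$ is \emph{valid} if it holds entrywise for all tuples
$X=(X_{1},\ldots,X_{r})$ of matrices of any common order. We regard it as
the equation $F\oplus H=H$, and write $\vdash F\leq H$ if it follows from
(L1)--(L3) by equational reasoning. Monotonicity of all operations follows
from distributivity.

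\section{Exchange Property and Entrywise Inequalities}\label{S-GEN}

A \emph{monomial} is built from \emph{atoms} $qX_{i}$ by $\otimes$ and $+$.
The monomials of an expression are obtained by keeping one argument at each
occurrence of $\oplus$ and moving the factors to the variables. By (L1) and
(L2), an expression equals the $\oplus$-sum of its monomials.

We identify a monomial with an acyclic graph having a source $\sigma$ and a
sink $\omega$. An atom $qX_{i}$ is a single arc with label $i$ and
coefficient $q$. In a product, two graphs are joined in series at a
\emph{middle} vertex, and in a sum they are joined in parallel. Every arc
lies on a path from $\sigma$ to $\omega$. Let an arc $a$ have tail $a^{-}$,
head $a^{+}$, label $i(a)$ and coefficient $q_{a}$. Induction on the monomial
$t$ gives
\begin{equation}\label{E-VAL}
t(X)_{uv}=\max_{h}\sum_{a}q_{a}\,(X_{i(a)})_{h(a^{-})h(a^{+})},
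\end{equation}
where $h$ maps the vertices of $t$ to matrix indices, with $h(\sigma)=u$ and
$h(\omega)=v$.

Let $\Gamma$ be a directed graph with labelled arcs. A \emph{homomorphism}
$\varphi:t\to\Gamma$ maps vertices to vertices and arcs to arcs, preserving
tails, heads and labels. Its \emph{load} is the vector $\ell(\varphi)$ with
components
$$
\ell(\varphi)_{e}=\sum_{a:\,\varphi(a)=e}q_{a}.
$$
Given real weights $\bm{w}=(w_{e})$ on the arcs of $\Gamma$, let
$(X_{i}^{\bm{w}})_{uv}$ be the largest weight of an arc from $u$ to $v$ with
label $i$. By (\ref{E-VAL}),
\begin{equation}\label{E-CAN}
H(X^{\bm{w}})_{uv}=\max_{t,\varphi}\langle\ell(\varphi),\bm{w}\rangle,
\end{equation}
where $t$ is a monomial of $H$, and $\varphi:t\to\Gamma$ sends the source to
$u$ and the sink to $v$. A homomorphism between monomials is \emph{proper} if
it preserves the source and the sink.

We use Farkas' lemma in the following standard form.
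\begin{lemma}\label{L-FAR}
Let $\bm{q}$ be a rational vector, and $Z$ a finite set of rational vectors.
If $\langle\bm{q},\bm{w}\rangle\leq\max_{\bm{z}\in Z}
\langle\bm{z},\bm{w}\rangle$ for all $\bm{w}$, then $\bm{q}$ is a rational
convex combination of $Z$. If this holds for all $\bm{w}\geq0$, then $\bm{q}$
is componentwise at most such a combination.
\end{lemma}

The exchange law lets us cut a monomial at any vertex that separates its
image.
\begin{lemma}\label{L-CUT}
Let $c$ be the middle vertex of a monomial $s_{1}\otimes s_{2}$. Suppose that
$\varphi:t\to s_{1}\otimes s_{2}$ sends the source into $s_{1}$ and the sink
into $s_{2}$, neither of them to $c$. Then the atoms sent into $s_{j}$ can be
arranged in a monomial $t_{j}$, $j=1,2$, so that
$\vdash t_{1}\otimes t_{2}\leq t$. The same map of arcs defines a
homomorphism of $t_{1}\otimes t_{2}$, which sends the middle vertex to $c$
and agrees with $\varphi$ at the source and the sink.
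\end{lemma}

\begin{proof}
We use induction on $t$, which cannot be an atom. If $t=t'+t''$, both
summands satisfy the hypothesis, and (L3) gives
$$
(t'_{1}+t''_{1})\otimes(t'_{2}+t''_{2})
\leq t'_{1}\otimes t'_{2}+t''_{1}\otimes t''_{2}\leq t.
$$
Let $t=t'\otimes t''$ have middle vertex $x$. If $\varphi(x)=c$, take
$t_{1}=t'$ and $t_{2}=t''$. If $\varphi(x)$ is another vertex of $s_{2}$, cut
$t'$ and take $t_{1}=t'_{1}$, $t_{2}=t'_{2}\otimes t''$. The remaining case is
symmetric.
\end{proof}

From now on, $\bm{q}$ is the vector of coefficients of the monomial $s$.
\begin{lemma}\label{L-FOLD}
Let $\varphi_{\nu}:t_{\nu}\to s$ be finitely many proper homomorphisms, and
let $\theta_{\nu}>0$ be rational. If
$\sum_{\nu}\theta_{\nu}\ell(\varphi_{\nu})=\bm{q}$, then
$\vdash s\leq\sum_{\nu}\theta_{\nu}t_{\nu}$.
\end{lemma}

\begin{proof}
By (L2), the sum is a single monomial $t$ with a proper homomorphism of load
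$\bm{q}$. We prove $\vdash s\leq t$ by induction on $s$.

If $s$ is an atom, then $t$ has no path of length two. It is therefore a sum
of atoms, and equals $s$ by (L2). If $s=s_{1}\otimes s_{2}$,
Lemma~\ref{L-CUT} and induction give
$s_{1}\otimes s_{2}\leq t_{1}\otimes t_{2}\leq t$.

If $s=s_{1}+s_{2}$, write $t$ as a sum of atoms and products. In such a
product, every path from source to sink meets the middle vertex. The image of
that vertex is neither $\sigma$ nor $\omega$, so it belongs to just one
$s_{j}$, and the whole product is mapped into this $s_{j}$. Each $s_{j}$
receives a summand because $\bm{q}$ is positive. Grouping the summands gives
$t=t_{1}+t_{2}$, and $s_{j}\leq t_{j}$ by induction.
\end{proof}

\begin{theorem}\label{T-GEN}
An inequality $F\leq H$ is valid if and only if $\vdash F\leq H$. This
happens exactly when, for every monomial $s$ of $F$ and all real weights
$\bm{w}$ on its arcs,
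\begin{equation}\label{I-TEST}
\langle\bm{q},\bm{w}\rangle\leq H(X^{\bm{w}})_{\sigma\omega}.
\end{equation}
\end{theorem}

\begin{proof}
Derivable inequalities are valid. Validity implies (\ref{I-TEST}), since the
identity map of $s$ has load $\bm{q}$.

Assume (\ref{I-TEST}). By (\ref{E-CAN}) and Lemma~\ref{L-FAR},
$\bm{q}=\sum\theta_{\nu}\ell(\varphi_{\nu})$ is a rational convex combination
of loads of proper homomorphisms from monomials $t_{\nu}$ of $H$.
Lemma~\ref{L-FOLD} and (L2) give
$$
s\leq\sum\theta_{\nu}t_{\nu}\leq\sum\theta_{\nu}H=H.
$$
Taking the $\oplus$-sum over $s$ derives $F\leq H$.
\end{proof}

\section{Subadditivity and Inequalities for Networks}\label{S-NET}

In this section, expressions may also contain $J$, and $\vdash_{N}$ denotes
derivability from (L1)--(L3) and (N). By (N), a monomial can be freed of $J$
unless it reduces to $J$, which we treat as the monomial with no atoms.

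An atom $a$ \emph{precedes} $b$ if $a^{+}\preceq b^{-}$. Equivalently, the
smallest subexpression that contains both is a product, with $a$ in the first
factor. We recall Gischer's result \cite{Gis} with a short proof.

\begin{lemma}\label{L-GIS}
Let monomials $s$ and $t$ consist of the same occurrences of atoms. If every
precedence in $t$ also holds in $s$, then $\vdash_{N}s\leq t$.
\end{lemma}

\begin{proof}
For a set $I$ of atoms with complement $\bar I$, obtain $t_{I}$ from $t$ by
replacing the atoms of $\bar I$ with $J$. If no atom of $\bar I$ precedes one
of $I$, then $\vdash_{N}t_{I}\otimes t_{\bar I}\leq t$. This follows by
induction on $t$. For an atom use (N), and for a sum use (L3). In a product,
either the first factor lies in $I$ or the second lies in $\bar I$, and
induction applies to the other factor.

If there is no precedence between $I$ and $\bar I$ in either direction, then
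$\vdash_{N}t_{I}+t_{\bar I}=t$, since each summand of $t$ that is a product
lies wholly in one of the two sets.

The lemma follows by induction on $s$. It is trivial for an atom. For
$s=s_{1}\otimes s_{2}$ or $s=s_{1}+s_{2}$, take for $I$ the atoms of $s_{1}$.
\end{proof}

It turns out that networks impose no further laws.
\begin{theorem}\label{T-NET}
An inequality $F\leq H$ holds for all tuples of transfer matrices of every
acyclic fork-join network if and only if $\vdash_{N}F\leq H$.
\end{theorem}

\begin{proof}
The laws hold for isotone matrices, so only necessity needs proof. Fix a
monomial $s\neq J$ of $F$. Consider partial maps $\varphi$ from the atoms of a
monomial of $H$ to those of $s$. Call such a map \emph{admissible} if it
preserves labels and precedence, and define its load as before. We first
show that
\begin{equation}\label{I-ADM}
\langle\bm{q},\bm{w}\rangle\leq
\max_{\varphi\text{ admissible}}\langle\ell(\varphi),\bm{w}\rangle
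\qquad\text{for all }\bm{w}\geq0.
\end{equation}

Form a network from $s$ by inserting consecutive nodes $e_{1},\ldots,e_{N}$
into each arc $e$. The customer associated with $e$ needs time $w_{e}/N$ at
each of these nodes, and zero elsewhere. Let $B_{i}$ be the transfer matrix
of the customers associated with the arcs labelled $i$, taken in reverse
topological order. If there are no such arcs, put $B_{i}=J$.

Suppose the customer of $e$ and a later customer of $e'$ both made positive
contributions to one term of the maximum defining $(B_{i})_{uv}$. Then
$e_{j}\preceq e'_{j'}$ for some $j,j'$, so $e$ would precede $e'$, contrary to
the chosen order. Hence, for $u\preceq v$ and any label $i$ present in $s$,
\begin{equation}\label{E-BAT}
(B_{i})_{uv}=\max_{e:\,i(e)=i}\frac{w_{e}}{N}\,
\#\{j:u\preceq e_{j}\preceq v\}.
\end{equation}
In particular,
$\langle\bm{q},\bm{w}\rangle\leq s(B)_{\sigma\omega}\leq H(B)_{\sigma\omega}$.

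Choose a monomial $t$ of $H$ and a map $h$ in (\ref{E-VAL}) that attain
$H(B)_{\sigma\omega}$. If $t=J$, this entry is zero and (\ref{I-ADM}) is
clear. Otherwise, for each atom $a$ whose label occurs in $s$, let $\psi(a)$
attain the maximum in (\ref{E-BAT}) at $(h(a^{-}),h(a^{+}))$. Let
$\varphi_{j}$ be the restriction of $\psi$ to those atoms for which
$$
h(a^{-})\prec\psi(a)_{j}\preceq h(a^{+}).
$$
If $a$ precedes $b$ and both are retained, then
$\psi(a)_{j}\preceq h(a^{+})\preceq h(b^{-})\prec\psi(b)_{j}$. So $\psi(a)$
precedes $\psi(b)$, and $\varphi_{j}$ is admissible. The strict inequality
loses at most one index $j$ for each atom, whence
$$
H(B)_{\sigma\omega}\leq
\frac{1}{N}\sum_{j=1}^{N}\langle\ell(\varphi_{j}),\bm{w}\rangle
+\frac{\max_{e}w_{e}}{N}\sum_{a}q_{a}.
$$
Since $H$ has finitely many monomials, letting $N\to\infty$ proves
(\ref{I-ADM}).

By Lemma~\ref{L-FAR}, $\bm{q}\leq\sum\theta_{\nu}\ell(\varphi_{\nu})$ for a
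rational convex combination of admissible maps from monomials $t_{\nu}$ of
$H$. In $\sum\theta_{\nu}t_{\nu}$, replace the unmapped atoms by $J$, and
reduce the other coefficients until the total load is exactly $\bm{q}$. Both
steps decrease the expression, because $J\leq X$ and
$q'X=q'X+J\leq q'X+(q-q')X=qX$ for $q'<q$. We obtain a monomial $t'$ with
$\vdash_{N}t'\leq H$.

Finally, use (L2) to split each atom of $s$ into the sum of its preimages in
$t'$. Lemma~\ref{L-GIS} then gives $\vdash_{N}s\leq t'$. As also $J\leq H$,
every monomial of $F$ is derivably at most $H$.
\end{proof}

It matters that batches are allowed. For the one-customer matrix
(\ref{E-ONE}), the entry $(A^{m})_{uv}$ is the maximum, over paths, of the
total service time plus $m-1$ times the largest one. It is convex in $m$, so
$2A\otimes2A\leq A+A^{3}$. For batches this is false, since (\ref{I-ADM})
with unit weights would read $4\leq3$. We do not axiomatize the one-customer
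case.

The two criteria lead to algorithms by routine arguments. Expressions are
written out in full, with rational factors in binary.
\begin{lemma}\label{L-ALG}
Deciding $F\leq H$ is coNP-complete, both for arbitrary matrices and for
transfer matrices. It takes polynomial time if $F$ contains no $\oplus$.
\end{lemma}

\begin{proof}
Fix a monomial $s$ of $F$. For a subexpression $K$ of $H$, the set of finite
entries of $K(X^{\bm{w}})$ does not depend on $\bm{w}$. Introduce an unknown
$y^{K}_{uv}$ for each of them, and require it to be at least every finite term
in the definition of that entry. For example,
$$
y^{X_{i(e)}}_{e^{-}e^{+}}\geq w_{e},
\qquad
y^{K\otimes K'}_{uv}\geq y^{K}_{ux}+y^{K'}_{xv},
\qquad
y^{K+K'}_{uv}\geq y^{K}_{uv}+y^{K'}_{uv}.
$$
For given $\bm{w}$, the true entries form the least solution. By homogeneity,
(\ref{I-TEST}) fails exactly when its right side is $\varepsilon$ or the
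system has a solution $(\bm{w},y)$ with
$y^{H}_{\sigma\omega}\leq\langle\bm{q},\bm{w}\rangle-1$. This is a linear
program of polynomial size.

For networks and $s\neq J$, take $\bm{w}\geq0$ and replace $X_{i}^{\bm{w}}$ by
$J\otimes(X_{i}^{\bm{w}}\oplus J)\otimes J$, where $J$ belongs to the graph
$s$. These matrices are isotone, so $\vdash_{N}s\leq H$ implies the modified
test. Conversely, in (\ref{E-VAL}) each atom $a$ now collects either zero or
the weight of one arc lying between $h(a^{-})$ and $h(a^{+})$. These arcs
define an admissible map. Thus the modified test implies (\ref{I-ADM}), and
hence $\vdash_{N}s\leq H$. In both cases, a monomial that fails the test is a
certificate against the inequality.

For hardness, take a Boolean formula in disjunctive normal form with $r$
variables and consistent conjunctions $C$. Let $Z_{Ci}$ be $X_{i}$, $Y_{i}$
or $X_{i}\oplus Y_{i}$, according as the $i$th variable is positive, negated
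or absent in $C$. The inequality
$$
\sum_{i}(X_{i}\oplus Y_{i})\leq\bigoplus_{C}\Big(\sum_{i}Z_{Ci}\Big)
$$
follows from (L1) if the formula is a tautology. Otherwise, a falsifying
assignment gives scalars $X_{i}=1-Y_{i}\in\{0,1\}$ for which the left side is
$r$ and the right side is smaller. They are transfer matrices of a one-node
network.
\end{proof}

\section{Cycle Times of Random and Constant Matrices}\label{S-CYC}

Let $X(1),X(2),\ldots$ be i.i.d.\ tuples of matrices with finite entries,
taking finitely many values. The matrices within one tuple may be dependent.
The maximal Lyapunov exponent of an expression $F$ is
$$
\gamma(F)=\lim_{k\to\infty}\frac{1}{k}\,
\mathrm{E}\,\|F(X(1))\otimes\cdots\otimes F(X(k))\|.
$$
The limit exists by subadditivity. We show that a general inequality between
two such exponents can only have an entrywise cause.

\begin{theorem}\label{T-LYA}
The inequality $\gamma(F)\leq\gamma(H)$ holds for all such sequences, of all
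orders, if and only if $\vdash F\leq H$. In particular, this property is
coNP-complete.
\end{theorem}

\begin{proof}
Sufficiency is clear. Suppose that (\ref{I-TEST}) fails for some $s$ and
$\bm{w}$. Add an isolated vertex $o$ to the graph $s$, and call the $l$
vertices other than $\sigma,\omega,o$ \emph{inner}. Choose real numbers
$\alpha,\beta$ and $K>0$ with
$$
F(X^{\bm{w}})_{\sigma\omega}\geq\alpha>\beta>H(X^{\bm{w}})_{\sigma\omega},
\qquad
\|H(X^{\bm{w}})\|<\beta+K.
$$
Put $\psi(\sigma)=\psi(\omega)=0$, $\psi(o)=-K$, and $\psi=K$ on inner
vertices. A finite entry $H(X^{\bm{w}})_{uv}$ requires a path of positive
length from $u$ to $v$. Then $u,v\neq o$, and either
$(u,v)=(\sigma,\omega)$ or one of them is inner. Thus, for $Y=X^{\bm{w}}$,
\begin{equation}\label{I-POT}
F(Y)_{\sigma\omega}\geq\alpha,
\qquad
H(Y)_{uv}<\beta+\psi(u)+\psi(v)\quad\text{for all }u,v.
\end{equation}
By monotonicity and continuity, (\ref{I-POT}) remains true when every
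$\varepsilon$ in $Y$ is replaced by a sufficiently negative real number. Fix
such a $Y$, and $K'\geq0$ such that all entries of $F(Y)$ are at least
$\alpha-K'$.

For large $m$, let $g_{1},g_{2},\ldots$ be independent random maps from
$\{1,\ldots,m^{3}\}$ onto the vertex set. Each is uniform among the maps under
which $\sigma$ and $\omega$ have $m^{2}$ preimages each, and every inner vertex
has one. Put $X_{i}(k)_{xy}=(Y_{i})_{g_{k}(x)g_{k}(y)}$. Since $g_{k}$ is
onto, this substitution commutes with all operations. Hence
$$
F(X(k))_{xy}=F(Y)_{g_{k}(x)g_{k}(y)},
$$
and likewise for $H$.

Call the time $j$ \emph{good} if
\begin{itemize}
\item[(i)] some index $x$ has $g_{j}(x)=\omega$ and $g_{j+1}(x)=\sigma$;
\item[(ii)] every index sent to an inner vertex by one of $g_{j},g_{j+1}$ is
sent to $o$ by the other.
\end{itemize}
The probability that $j$ is not good is at most
$$
\delta=(1-1/m)^{m^{2}}+2l(2m^{2}+l)/m^{3},
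$$
which tends to zero as $m\to\infty$.

By (\ref{I-POT}), an index sequence $x_{0},\ldots,x_{k}$ has weight at most
$$
k\beta+2K+\sum_{j=1}^{k-1}
\bigl[\psi(g_{j}(x_{j}))+\psi(g_{j+1}(x_{j}))\bigr]
$$
in the product for $H$. A bracket is at most $0$ at a good time, and at most
$2K$ otherwise. So $\gamma(H)\leq\beta+2K\delta$.

In the product for $F$, choose $x_{0}$ and $x_{k}$ with $g_{1}(x_{0})=\sigma$
and $g_{k}(x_{k})=\omega$, and choose $x_{j}$ by (i) at each good time
$0<j<k$. Every step has weight at least $\alpha$, except for at most two
steps per time that is not good. So $\gamma(F)\geq\alpha-2K'\delta$, which
exceeds $\gamma(H)$ for large $m$. The last assertion follows from
Lemma~\ref{L-ALG}.
\end{proof}

For a constant matrix $Y$ of order $n$, the cycle time is
\begin{equation}\label{E-LAM}
\lambda(Y)=\lim_{k\to\infty}\frac{\|Y^{k}\|}{k}
=\max_{1\leq k\leq n}\max_{u}\frac{(Y^{k})_{uu}}{k},
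\end{equation}
the greatest mean weight of a closed walk \cite{BCOQ}. For real $\mu$, we
have $\lambda(Y)\leq\mu$ if and only if some real vector $\bm{z}$ satisfies
$Y_{uv}+z_{v}\leq\mu+z_{u}$ for all $u,v$. The following five properties are
standard:
\begin{equation}\label{E-RUL}
\begin{gathered}
Y\leq Z\ \Rightarrow\ \lambda(Y)\leq\lambda(Z),
\qquad
\lambda(Y+Z)\leq\lambda(Y)+\lambda(Z),
\\
\lambda(qY)=q\lambda(Y),
\qquad
\lambda(Y^{m})=m\lambda(Y),
\qquad
\lambda(Y\otimes Z)=\lambda(Z\otimes Y).
\end{gathered}
\end{equation}

They produce inequalities that do not hold entrywise. For instance, (L3)
gives $(X+Y)^{2}\leq X\otimes Y+Y\otimes X$, and hence
$\lambda(X+Y)\leq\lambda(X\otimes Y)$. This is the $(\max,+)$ form of Zhan's
inequality, proved in the manner of \cite{HZ,Hua}. By Theorem~\ref{T-LYA},
its counterpart for random matrices is false. The next theorem shows that
this way of arguing always succeeds when the left side is a monomial.

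\begin{theorem}\label{T-MON}
Let $s$ be a monomial, and $H$ any expression. The inequality
$\lambda(s(X))\leq\lambda(H(X))$ holds for all tuples $X$ of all orders if and
only if it follows from {\rm(L1)--(L3)} and {\rm(\ref{E-RUL})}. This can be
decided in polynomial time.
\end{theorem}

\begin{proof}
Let $N$ exceed by one the number of occurrences of variables in $H$. Join $N$
copies of $s$ in series, and close them into a ring. Put the same weights
$\bm{w}$ on every copy, and form $X^{\bm{w}}$ on the ring. A walk around it
shows that $\lambda(s(X^{\bm{w}}))\geq\langle\bm{q},\bm{w}\rangle$. So the
inequality implies
\begin{equation}\label{I-RING}
\langle\bm{q},\bm{w}\rangle\leq\lambda(H(X^{\bm{w}}))
\qquad\text{for all }\bm{w}.
\end{equation}
Failure of (\ref{I-RING}) is tested by the linear program of
Lemma~\ref{L-ALG} on the ring, with the last constraint replaced by
$y^{H}_{uv}+z_{v}\leq\langle\bm{q},\bm{w}\rangle-1+z_{u}$ for all finite
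entries. It remains to construct a derivation from (\ref{I-RING}).

By (\ref{E-CAN}), (\ref{E-LAM}) and Lemma~\ref{L-FAR},
\begin{equation}\label{E-MIX}
\bm{q}=\sum_{\nu}\frac{\theta_{\nu}}{k_{\nu}}\,\bar\ell(\varphi_{\nu}),
\qquad
\sum_{\nu}\theta_{\nu}=1,
\end{equation}
with rational $\theta_{\nu}>0$. Here $\varphi_{\nu}$ maps a monomial $t_{\nu}$
of $H^{k_{\nu}}$ into the ring, with the same image for source and sink, and
$\bar\ell$ is the load summed over the copies.

Unroll the ring into a two-sided infinite chain, in which copy $i$ leads from
junction $i$ to junction $i+1$. Write $v+m$ for the translate of a vertex $v$
by $m$ copies. Each of the $k_{\nu}$ factors of $t_{\nu}$ has fewer than $N$
arcs, so its image lies in the chain formed by some $N-1$ consecutive copies.
It therefore lifts to the infinite chain, with any prescribed lift of its
source. Lifting the factors in turn, we map $t_{\nu}$ into the chain from a
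vertex $v_{\nu}$ to $v_{\nu}+m_{\nu}$. As paths in the chain only lead
forward, $m_{\nu}\geq1$. Replace each $t_{\nu}$ by a suitable power, mapped by
successive translates, so that all $m_{\nu}$ have a common value $m$. This
multiplies $k_{\nu}$ and $\bar\ell(\varphi_{\nu})$ by the same number, and so
preserves (\ref{E-MIX}).

There are $m$ junctions $c$ with $v_{\nu}\preceq c\prec v_{\nu}+m$, one in each
residue class modulo $m$. If $c=v_{\nu}$, put $t_{\nu c}=t_{\nu}$. Otherwise,
Lemma~\ref{L-CUT} gives $\vdash t'\otimes t''\leq t_{\nu}$, with $t'$ mapped
from $v_{\nu}$ to $c$, and $t''$ from $c$ to $v_{\nu}+m$. Translate the image
of $t'$ by $m$, and put $t_{\nu c}=t''\otimes t'$. In both cases, the rules
(\ref{E-RUL}) give
$$
\lambda(t_{\nu c})\leq\lambda(t_{\nu})\leq\lambda(H^{k_{\nu}})
=k_{\nu}\lambda(H).
$$

The monomial $t_{\nu c}$ is mapped from $c$ to $c+m$. Translation by $-c$
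makes this a proper homomorphism to $s^{m}$. An atom originally sent to copy
$i$ now goes to the same arc of copy $i-c$ modulo $m$. As $c$ varies, each copy
therefore receives total load $\bar\ell(\varphi_{\nu})$. By (\ref{E-MIX}) and
Lemma~\ref{L-FOLD},
$$
\vdash s^{m}\leq\sum_{\nu,c}\frac{\theta_{\nu}}{k_{\nu}}\,t_{\nu c}.
$$
Applying (\ref{E-RUL}) once more, we get $m\lambda(s)\leq m\lambda(H)$.
\end{proof}

\section{Undecidability of Bounds on the Cycle Time}\label{S-UND}

Let $P_{1},P_{2}$ be rational stochastic matrices, $\pi$ a rational
probability row vector, and $f$ a column of zeros and ones. We rely on the
undecidability of emptiness for probabilistic automata, due to Nasu and Honda
\cite{NH}; see also \cite[Theorem~1]{Rot}. It states that no algorithm decides
from these data whether
\begin{equation}\label{I-PFA}
\pi Pf\leq1/2
\quad\text{for every finite ordinary product $P$ of $P_{1},P_{2}$,}
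\end{equation}
the empty product included.

We first restate the problem in terms of convex sets. Let $R_{0},R_{1}$ be
sets of pairs of probability vectors in $\mathbb{R}^{d}$. An \emph{orbit} of
a binary word $a_{1}\cdots a_{m}$ is a sequence $x_{1},\ldots,x_{m+1}$ with
$(x_{i},x_{i+1})\in R_{a_{i}}$ for all $i$. It is \emph{closed} if
$x_{m+1}=x_{1}$. As in \cite{BT}, we add a move that restarts the automaton.

\begin{lemma}\label{L-ORB}
One can compute rational polytopes $R_{0},R_{1}$ with the following property.
If {\rm(\ref{I-PFA})} holds, every word has a closed orbit. If it fails, some
word has no orbit.
\end{lemma}

\begin{proof}
Take $d$ to be three times the order of $P_{1}$. For a probability vector $x$
of that order and $c=0,1,2$, let $x^{(c)}\in\mathbb{R}^{d}$ have $x$ in part
$c$ and zeros in the other two parts. Let $R_{0}$ be the convex hull of all
pairs $(x^{(c)},x^{(\min(c+1,2))})$. Let $R_{1}$ be the convex hull of the
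pairs
$$
(x^{(c)},(xP_{c})^{(0)})\ \text{ for }c=1,2,
\qquad
(x^{(0)},\pi^{(0)})\ \text{ for }xf\leq1/2.
$$
Both are polytopes with computable rational vertices.

A vector $x^{(c)}$ is a convex combination only of probability vectors
supported in part $c$. Its possible successors are therefore just those
listed. So, starting from $x^{(0)}$, the word $0^{c}1$ with $c\geq1$ leads to
$(xP_{\min(c,2)})^{(0)}$. The word $1$ leads to $\pi^{(0)}$ if $xf\leq1/2$,
and has no continuation otherwise.

If $\pi P_{c_{1}}\cdots P_{c_{l}}f>1/2$, the word
$11\,0^{c_{1}}1\cdots0^{c_{l}}1\,1$ has no orbit. Indeed, its first letter
leads into part $0$, the second leads to $\pi^{(0)}$, and the last cannot be
read.

Assume (\ref{I-PFA}). A word of zeros has a constant orbit in part $2$. Any
other word, after a cyclic shift, is a concatenation of pieces $0^{c}1$, and a
shift does not affect the existence of a closed orbit. If all pieces have
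$c\geq1$, start in part $0$ from a stationary vector of the corresponding
stochastic product. Otherwise, shift so that the last piece is $1$, and start
from $\pi^{(0)}$. All restarts are then allowed by (\ref{I-PFA}).
\end{proof}

We now encode orbits in expressions with one variable $X$. For a positive
rational row $u=(u_{1},\ldots,u_{k})$, write
$[u]=u_{1}X\otimes\cdots\otimes u_{k}X$. For $a\in\{0,1\}$ and
$z\in[-1,1]^{d}$, define a \emph{block} of length $L=d+3$ by
$$
b(a,z)=(4,\ 2+a,\ 3-a,\ 2+z_{1},\ldots,2+z_{d}).
$$
Its entries lie in $[1,4]$, only the first equals $4$, and their sum is
$9+2d+\sum_{j}z_{j}$. A \emph{tile} is a concatenation
$$
(b(a,x),\,b(a',-y)),
$$
where $a,a'\in\{0,1\}$ and $(x,y)$ is a vertex of $R_{a}$. With $e$ ranging
over the standard unit vectors of $\mathbb{R}^{d}$, put
\begin{gather*}
F=[2b(0,0)]\oplus[2b(1,0)],
\qquad
H=\bigoplus_{\text{tiles }u}[u],
\\
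U=\bigoplus_{a,e}[b(a,e)],
\qquad
V=\bigoplus_{a,e}[b(a,-e)].
\end{gather*}
A row of blocks $2b(a_{i},0)$ will be covered by two layers of tiles, displaced
by one block. The vector $-y$ at the end of a tile must then cancel the vector
$x$ at the start of the tile that overlaps it.

For an ordinary nonnegative matrix $M$, define $\widetilde F(M)$ and
$\widetilde H(M)$ by replacing $\oplus$ and $\otimes$ with the ordinary sum and
product, and $qX$ with the entrywise $q$th power of $M$. Let $\rho$ denote the
ordinary spectral radius.

\begin{lemma}\label{L-RED}
Each of the following statements is equivalent to {\rm(\ref{I-PFA})}.
\begin{itemize}
\item[\rm(a)] $\lambda(F(X))\leq\lambda(H(X))$ for every matrix $X$.
\item[\rm(b)] For every acyclic network and all nonnegative service times,
the matrix $X=\mathcal{T}\otimes G$ satisfies
$$
F\otimes(F^{2})^{*}\leq H^{*}\otimes U+V\otimes H^{*}.
$$
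\item[\rm(c)] $\rho(\widetilde F(M))\leq2\rho(\widetilde H(M))$ for every
nonnegative matrix $M$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Consequences of (\ref{I-PFA}).}
Consider a walk through $mL$ finite entries of $X$, divided into $m$ segments
of length $L$. Let the $i$th segment lead from $v_{i-1}$ to $v_{i}$, and let
$w_{i}\in\mathbb{R}^{L}$ list its weights. Every finite entry of $F^{m}$ has
the form
$$
W=2\sum_{i=1}^{m}\langle b(a_{i},0),w_{i}\rangle
$$
for some such walk and some word $a_{1}\cdots a_{m}$. Take a closed orbit of
this word. Since $2b(a_{i},0)=b(a_{i},x_{i})+b(a_{i},-x_{i})$, we have
\begin{equation}\label{E-TIL}
W=\langle b(a_{1},-x_{1}),w_{1}\rangle+\sum_{i=1}^{m-1}\beta_{i}
+\langle b(a_{m},x_{m}),w_{m}\rangle,
\end{equation}
where
$$
\beta_{i}=\langle b(a_{i},x_{i}),w_{i}\rangle
+\langle b(a_{i+1},-x_{i+1}),w_{i+1}\rangle.
$$
The quantity $\beta_{i}$ is affine in $(x_{i},x_{i+1})\in R_{a_{i}}$. It is thus
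at most the weight of some tile on the segments $i$ and $i+1$, and
$\beta_{i}\leq H_{v_{i-1}v_{i+1}}$. In the same way, the first and last terms
of (\ref{E-TIL}) are at most $V_{v_{0}v_{1}}$ and $U_{v_{m-1}v_{m}}$.

For (b), let $m$ be odd. The $\beta_{i}$ with odd $i$ and the last term add up
to at most $(H^{(m-1)/2}\otimes U)_{v_{0}v_{m}}$. The other terms add up to at
most $(V\otimes H^{(m-1)/2})_{v_{0}v_{m}}$. As the walk is a path in the
network, $m\leq p$, and (b) follows.

For (a), suppose $\lambda(F)$ is finite, and take a closed walk with
$W=m\lambda(F)$. By traversing it twice we may assume $m$ even. The orbit is
closed, so the two outer terms of (\ref{E-TIL}) form $\beta_{m}$, with indices
modulo $m$. The odd and the even terms are bounded by the weights of two closed
walks of $H$, each with $m/2$ steps. Hence $W\leq m\lambda(H)$.

For (c), let $X$ be the entrywise logarithm of $M$, and let $m$ be even. The
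trace of $\widetilde F^{m}$ is the sum of $e^{W}$ over $2^{m}$ words and all
closed walks. Fix a word. We have bounded each $W$ by the sum of the weights
of two tilings of its walk, one with tiles starting at odd segments and one
at even segments. For either parity, the sum of the exponentiated weights over
all walks and tilings is $\operatorname{tr}\widetilde H^{m/2}$. Therefore, with
ordinary powers,
$$
\operatorname{tr}\widetilde F^{m}\leq
2^{m}\bigl(\operatorname{tr}\widetilde H^{m/2}\bigr)^{2}.
$$
The formula $\rho(Y)=\limsup_{k}(\operatorname{tr}Y^{k})^{1/k}$ for nonnegative
matrices, applied to $\widetilde F^{2}$ and $\widetilde H$, gives (c).

\emph{From (c) to (a).}
Take $M=\exp(\kappa X)$ entrywise. Then $\widetilde F(M)$ lies between
$\exp(\kappa F(X))$ and a multiple of it that is independent of $\kappa>0$,
and similarly for $H$. For $Y$ of order $n$, we have
$e^{\kappa\lambda(Y)}\leq\rho(\exp(\kappa Y))\leq ne^{\kappa\lambda(Y)}$.
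Taking logarithms, dividing by $\kappa$ and letting $\kappa\to\infty$ gives
(a).

\emph{From (a) to (\ref{I-PFA}).}
Take a word $a_{1}\cdots a_{m}$ of even length, and put
$$
\bm{c}=(b(a_{1},0),\ldots,b(a_{m},0)).
$$
Let $X$ be the matrix of a directed cycle with $mL$ arcs and arbitrary real
weights $\bm{w}$. Then $\lambda(F)\geq(2/m)\langle\bm{c},\bm{w}\rangle$. Each
step of $H$ advances by exactly $2L$ arcs, so
$$
\lambda(H)=\frac{2}{m}\max_{\bm{z}}\langle\bm{z},\bm{w}\rangle,
$$
where $\bm{z}$ ranges over the cyclic shifts of concatenations of $m/2$ tiles.
By (a) and Lemma~\ref{L-FAR}, $\bm{c}$ is the mean of a random such $\bm{z}$.

The first entry of $\bm{c}$ has the largest possible value $4$. Hence
$\bm{z}$ has $4$ there almost surely, and its blocks are aligned with those of
$\bm{c}$. The second entry of its $i$th block lies in $\{2,3\}$ and has mean
$2+a_{i}$, so this block carries the letter $a_{i}$ almost surely.

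Let $\theta_{i}$ be the probability that a tile starts at block $i$. Otherwise
a tile ends there. The sum of the block exceeds $9+2d$ by $1$ in the first
case and falls short of it by $1$ in the second. Its mean is $9+2d$, so
$\theta_{i}=1/2$. Let $(x_{i},y_{i})\in R_{a_{i}}$ be the mean of the vertex
that defines the tile, given that a tile starts at block $i$. The last $d$
entries of block $i+1$ give
$$
\tfrac12x_{i+1}-\tfrac12y_{i}=0.
$$
Thus every word of even length has an orbit, and so does every prefix of such
a word. Lemma~\ref{L-ORB} yields (\ref{I-PFA}).

\emph{From (b) to (\ref{I-PFA}).}
Define $\bm{c}$ in the same way for a word of odd length $m\geq3$. Take the
tandem network with $mL+1$ nodes, with service times $\bm{w}\geq0$ at the first
$mL$ of them. Apply Lemma~\ref{L-FAR} to the entry of (b) from the first node to
the last. We get
$$
2\bm{c}\leq\mathrm{E}\bm{z}+\mathrm{E}\bm{z}',
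$$
where the random row $\bm{z}$ consists of $(m-1)/2$ tiles followed by a block
$b(a,e)$, and $\bm{z}'$ consists of a block $b(a',-e')$ followed by $(m-1)/2$
tiles. The entries of both sides add up to $2m(9+2d)$, so equality holds. As
before, the $i$th blocks of both rows carry the letter $a_{i}$ almost surely.

For each $i<m$, exactly one of the two rows has a tile starting at block $i$.
Let $(x_{i},y_{i})\in R_{a_{i}}$ be the mean of its vertex. Equality gives
$x_{i+1}=y_{i}$ for $i<m-1$, so $a_{1}\cdots a_{m-1}$ has an orbit. Again
(\ref{I-PFA}) follows from Lemma~\ref{L-ORB}.
\end{proof}

We arrive at the main negative result.
\begin{theorem}\label{T-UND}
None of the following problems is decidable.
\begin{itemize}
\item[\rm(a)] Given monomials $s_{0},s_{1}$ and an expression $H$, all in one
variable and without scalar factors, determine whether
$$
\lambda(s_{0}(X)\oplus s_{1}(X))\leq\lambda(H(X))
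$$
for every matrix $X$ of every order.
\item[\rm(b)] Given two formulas built from $\mathcal{T}$ and $G$ by $\oplus$,
$\otimes$, $+$ and unnested stars, determine whether the first is entrywise at
most the second for all acyclic networks and all nonnegative service times.
\item[\rm(c)] Given two ordinary sums of products of positive integer Hadamard
powers of $M$, determine whether the spectral radius of the first is at most
that of the second for every nonnegative matrix $M$ of every order.
\end{itemize}
In {\rm(a)} and {\rm(b)}, the true inequalities are not recursively enumerable,
and the least order of a counterexample to a false one is not bounded by any
computable function of the input.
\end{theorem}

\begin{proof}
Multiply all coefficients in $F,H,U,V$ by a common denominator. This amounts to
replacing $X$ by a multiple, or $M$ by a Hadamard power, and does not affect the
statements of Lemma~\ref{L-RED}. Integer multiples of $X$ can be written with
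$+$, and the factor $2$ in (c) is absorbed by repeating every term of
$\widetilde H$. An algorithm for any of the three problems would therefore
decide (\ref{I-PFA}).

For a fixed order, (a) and (b) reduce to finitely many systems of linear
inequalities, and are decidable. So the false inequalities can be enumerated.
An enumeration of the true ones, or a computable bound on the order of a
counterexample, would then give a decision procedure.
\end{proof}

Thus no sound and effectively presented system of laws proves all inequalities
between cycle times of constant matrices, although (L1)--(L3) suffice for the
random matrices of Theorem~\ref{T-LYA}. By Theorem~\ref{T-MON}, the single
$\oplus$ on the left in (a) cannot be removed. Our construction also uses
$\oplus$ on the right, and it leaves open the case in which only the right side
is required to be a monomial.

\end{document}
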